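\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ham}{\operatorname{ham}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Complexity Landscape of Learning\\ Nearest-Neighbor Maps in Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden set $H$ of at most $n$ points can be accessed only by submitting a query and receiving a nearest point of $H$. Recovering $H$ takes exponentially many queries in some $d$-dimensional domains and far fewer in the Boolean hypercube. Black and So asked what accounts for the difference. We answer this for every product domain $A^d$, where $A$ is a fixed finite alphabet and distances add over coordinates.

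Each alphabet has a rational exponent $\alpha$, given by a finite-dimensional max-min problem. For $d^4\le n\le |A|^d$, the query complexity is
\[
\exp\big(\Theta(d^{\alpha}\log^{1-\alpha}n)\big)
\]
if $\alpha>0$, and it is at most quasipolynomial if $\alpha=0$. The upper bounds are deterministic, and the lower bounds hold for randomized learners with unlimited adaptivity.

No exponent lies strictly between $1/2$ and $1$. We have $\alpha\le 1/2$ exactly when some distribution on $A$ is at the same average distance from every letter. For graphs, this condition is nonnegative Steinerberger curvature. Below the gap there is an infinite hierarchy: all of $0,\frac14,\frac13,\frac38,\ldots$ occur, as does their limit $\frac12$. Finally, a nondegenerate equidistant distribution yields a polynomial-time learner. This covers the Hamming and Lee metrics and $\ell_1$-grids.
\end{abstract}

\section{Introduction}

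We consider the problem of \emph{learning a nearest-neighbor map from adaptive queries}. A finite set $H$ is hidden in a known domain $K$. On a query $q\in K$, an oracle reveals a point of $H$ closest to $q$, resolving ties adversarially. Knowing the map is the same as knowing $H$, so the learner's task is to output $H$ after as few queries as possible. One can think of $H$ as a codebook to be extracted from its decoder, or as a database to be extracted from its search interface.

Prabhu and Woodruff \cite{PW24} introduced the problem and gave a $2^{O(\sqrt{d\log d\log n})}$-query learner for $n$ points of the hypercube $\{0,1\}^d$. Black, Roy and Soriano \cite{BRS26} recently improved this to $(nd)^{O(\log d)}$. Black and So \cite{BS26} showed that the worst domain in a normed space has complexity $\Theta(n\kappa)$, where $\kappa$ is the kissing number. They also showed that the Euclidean ball requires $2^{\Omega(d)}$ queries.

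These results do not say how to recognize an easy domain. Black and So asked for a general explanation of why the hypercube is easier, and for a theory covering other metric spaces, graphs in particular. The results also leave open whether natural domains can have intermediate complexity. The stretched-exponential lower bounds of \cite{PW24} do not settle this, since they apply only when the number of rounds is limited.

\subsection{Main Results}

An \emph{alphabet} is a finite set $A$ of $m\ge2$ letters with a cost $c:A\times A\to\R_{\ge0}$ that vanishes exactly on the diagonal. The domain is $K=A^d$. On query $q$, the oracle returns some $x\in H$ minimizing
\[
c(q,x):=\sum_{i=1}^d c(q_i,x_i).
\]
This includes Cartesian powers of connected graphs. Taking $c$ to be the $p$-th power of a metric, it also includes $\ell_p$-products for finite $p$. We assume neither symmetry nor the triangle inequality.

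Let $Q_A(n,d)$ be the least $Q$ such that a randomized adaptive learner, making at most $Q$ queries, recovers every non-empty $H\subseteq A^d$ of size at most $n$ with probability at least $2/3$. Throughout, $n,d\ge2$, the alphabet is fixed, and implicit constants may depend on it.

\paragraph{A classification of product spaces.} The main dividing line is the following condition.

\begin{definition}[Equilibrium]
A probability distribution $\nu$ on $A$ is an \emph{equilibrium} if $\E_{p\sim\nu}\,c(p,a)$ is the same for all $a\in A$. It is \emph{separating} if, in addition, for all $a\ne b$ some $p\in\supp\nu$ has $c(p,a)\ne c(p,b)$.
\end{definition}

\begin{theorem}[Classification]\label{thm:main}
Every alphabet $A$ has a rational exponent $\alpha=\alpha(A)\in[0,\frac12]\cup\{1\}$ with the following properties.
\begin{itemize}
\item If $\alpha>0$, then for all sufficiently large $d$ and all $d^4\le n\le m^d$,
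\[
\log Q_A(n,d)=\Theta\big(d^{\alpha}\log^{1-\alpha}n\big).
\]
\item If $\alpha=0$, then $Q_A(n,d)\le (nd)^{\operatorname{polylog}d}$.
\item We have $\alpha\le\frac12$ if and only if $A$ has an equilibrium.
\end{itemize}
The upper bounds are attained by a deterministic learner. If the costs are rational, then $\alpha$ is computable from them.
\end{theorem}

Definition~\ref{def:game} gives the max-min problem that determines $\alpha$. The theorem implies an automatic speedup: if polynomial-size sets can be learned with $2^{o(d)}$ queries, then they can be learned with $2^{O(\sqrt{d\log d})}$ queries. A connected graph has an equilibrium exactly when it is nonnegatively curved in the sense of Steinerberger \cite{Ste23}. So this curvature decides whether its Cartesian powers admit subexponential learning.

How much of the interval $[0,\frac12]$ is actually used? The history of the hypercube might suggest that a bound like $2^{\sqrt d}$ always reflects an unfinished analysis.

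\paragraph{Infinitely many intermediate complexities.} Such bounds can in fact be optimal.

\begin{theorem}[An infinite hierarchy]\label{thm:hierarchy}
The complete bipartite graph $K_{2,3}$ has exponent $\frac12$. For each integer $r\ge1$, there is a metric space $A_r$ on $3r+3$ points with exponent $\frac12-\frac1{2r}$.
\end{theorem}

\paragraph{A polynomial-time learner.} Intermediate exponents arise only when no equilibrium can tell all the letters apart.

\begin{theorem}[Separating equilibria]\label{thm:poly}
If $A$ has a separating equilibrium, then $\alpha(A)=0$, and a randomized learner recovers $H$ with $(nd)^{O(1)}$ queries and time.
\end{theorem}

An equilibrium of full support is separating. Generic alphabets therefore satisfy a dichotomy. Suppose that the cost matrix $C$ is invertible and that the solution of $C^{\top}w=(1,\ldots,1)$ has no zero entry. The complexity is then polynomial if $w>0$ and exponential otherwise. The binary case of Theorem~\ref{thm:poly} gives the polynomial bound left open in \cite{PW24,BRS26}; we do not optimize its degree.

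Table~\ref{tab:examples} lists examples. Note that the three graphs $K_{1,3}$, $K_{2,3}$ and $K_{3,3}$ fall into three different classes.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
Domain & $\alpha$ & Queries\\ \hline
Powers of a vertex-transitive graph (Hamming, Lee, $K_{3,3}$) & $0$ & $(nd)^{O(1)}$\\
$\{0,\ldots,k\}^d$ in $\ell_1$ & $0$ & $(nd)^{O(1)}$\\
Powers of the nine-point space $A_2$ & $1/4$ & $2^{\Theta(d^{1/4}\log^{3/4}n)}$\\
Powers of $K_{2,3}$ & $1/2$ & $2^{\Theta(\sqrt{d\log n})}$\\
Powers of a tree that is not a path ($K_{1,3}$) & $1$ & $2^{\Theta(d)}$\\
$\{0,\ldots,k\}^d$ in $\ell_p$, for $k\ge2$ and $1<p<\infty$ & $1$ & $2^{\Theta(d)}$
\end{tabular}
\caption{\small Query complexity for $d^4\le n\le m^d$. See Sections~\ref{sec:hierarchy} and~\ref{sec:poly}.}
\label{tab:examples}
\end{table}

\paragraph{Techniques and earlier ideas.} Our learner repeatedly asks a batch of queries that either finds a new point or proves that none remains, as in \cite{HKMR16,BS26}. Sampling with a small bias toward a known point is the idea behind the zooming lemma of \cite{BRS26}. Hiding a random target behind blocking points appears in both \cite{PW24} and \cite{BS26}. We also use Maurey's sampling argument \cite{Pis81}, the fourth moment method \cite{Ber97}, and a separate-or-approximate alternative of the kind surveyed in \cite{Gow10}. The different problem of locating one point of a Cartesian power from distance queries is studied in \cite{JP19}.

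The new ingredient is a single-letter game that is tight in both directions. The main difficulty is that the known points can be correlated with the target in arbitrary ways. We show that whenever such correlations obstruct the game's strategy, a few known points can be combined into a better estimate of the target.

\subsection{Open Questions}

\begin{itemize}
\item \emph{The bottom class.} Does $\alpha=0$ always imply polynomial complexity? Without a separating equilibrium we prove only a quasipolynomial bound.
\item \emph{The spectrum.} Which rationals in $[0,\frac12]$ are exponents?
\item \emph{Small hidden sets.} Our lower bound uses polynomially many blocking points. What is the classification when $n\ll d$?
\item \emph{Continuous alphabets.} Is there an analogue for compact $A$, and can its exponent be irrational?
\end{itemize}

\section{Characterizing Query Complexity in Product Spaces}\label{sec:main}

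This section proves Theorem~\ref{thm:main}. We define the exponent in Section~\ref{sec:game}, give the learner in Section~\ref{sec:upper}, and prove the matching lower bound in Section~\ref{sec:lower}.

Rescale the costs so that their maximum is $1$. For letters $a,b,p$, put
\[
f_{ab}(p):=c(p,b)-c(p,a)\in[-1,1].
\]
Let $\gamma\in(0,1]$ be the smallest nonzero value of $|f_{ab}(p)|$. In particular, $c(a,b)\ge\gamma$ for $a\ne b$. We write $\one_a$ for the point mass at $a$, and $\ham$ for Hamming distance.

\subsection{A Single-Letter Game}\label{sec:game}

A \emph{channel} $W$ assigns a distribution $W_a$ on $A$ to each letter $a$. Its \emph{biases} and \emph{second moments} are the matrices
\[
\beta_{ab}:=\E_{W_a}f_{ab},\qquad v_{ab}:=\E_{W_a}f_{ab}^2 .
\]
Inner products of matrices are taken entrywise.

\begin{definition}\label{def:game}
Let $\mu\in\R_{\ge0}^{A\times A}$. A pair $(W,D)$ with $D\ge1$ is \emph{admissible} for $\mu$ if
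\[
v_{ab}\le D\beta_{ab}\ \text{ for all }a,b,\qquad\text{and}\qquad \ip{\mu}{\beta}\le D.
\]
Define
\[
\lambda(\mu):=\inf_{(W,D)\text{ admissible}}\frac{D^2}{D+\ip{\mu}{v}},
\qquad
\Lambda(T):=\sup_{\mu\in[0,T]^{A\times A}}\lambda(\mu).
\]
\end{definition}

To interpret this, suppose that the learner passes a known string $y$ through $W$ to obtain a query. Suppose also that the target $z$ has $(y_i,z_i)=(a,b)$ in $\mu_{ab}\log n$ coordinates. The first constraint prevents any of $n$ fixed competitors from beating $y$ by much more than $D\log n$. The second says that $z$ trails $y$ by at most this much on average. So $z$ needs a deviation of order $D\log n$, and the objective, multiplied by $\log n$, is the Bernstein exponent of that deviation.

\begin{lemma}[The exponent]\label{lem:exponent}
There is a rational $\alpha\ge0$ such that $\Lambda(T)=\Theta((1+T)^\alpha)$ for $T\ge0$. If $A$ has an equilibrium then $\alpha\le\frac12$, and otherwise $\alpha=1$. For rational costs, $\alpha$ is computable.
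\end{lemma}

\begin{proof}
An admissible pair has $\ip{\mu}{v}\le D^2$, so $\Lambda\ge\frac12$. The channel $W_a=\one_a$ is admissible with $D=1+m^2T$, so $\Lambda(T)\le1+m^2T$.

The graph of $\Lambda$ is defined by a first-order formula over the real field. By the Tarski--Seidenberg theorem, $\Lambda$ is semialgebraic. Every positive semialgebraic function of one variable is asymptotic at infinity to $CT^\alpha$ for some $C>0$ and rational $\alpha$; see \cite{vdDM96}. The bounds above give $0\le\alpha\le1$ and the first assertion. For rational costs, the sentence ``$\Lambda(T)=\Theta((1+T)^\alpha)$'' is decidable for each rational $\alpha$ \cite{Tar51}, so $\alpha$ can be found by enumeration.

Suppose that $\nu$ is an equilibrium and $T\ge1$. Take $W_a=(1-\delta)\nu+\delta\one_a$ with $\delta=T^{-1/2}$. Then $\beta_{ab}=\delta c(a,b)$, and $D=(m^2+1/\gamma)\sqrt T$ is admissible for every $\mu\in[0,T]^{A\times A}$. Hence $\alpha\le\frac12$.

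Suppose instead that there is no equilibrium. By compactness, there is $\eps>0$ such that under every distribution on $A$, two letters have expected costs differing by at least $\eps$. An admissible channel has $\beta_{ab}\ge0=\beta_{aa}$, so $\max_b\beta_{ab}\ge\eps$. For the constant matrix $\mu\equiv T$, this gives $D\ge\eps T$, while $\ip{\mu}{v}\le m^2T$. Hence $\Lambda(T)=\Omega(T)$.
\end{proof}

\subsection{Upper Bound}\label{sec:upper}

Put $L:=\ln(2nd)$, and abbreviate $\Lambda:=\Lambda(d/L)$. For a set $X$ of discovered points and $z\notin X$, define the strict Voronoi cell
\[
V_X(z):=\{q\in A^d: c(q,z)<c(q,x)\text{ for all }x\in X\}.
\]
If $z\in H$, then any query in $V_X(z)$ returns a point outside $X$, however ties are broken.

\begin{lemma}[Hitting all cells]\label{lem:hit}
For every $X\subseteq A^d$ with $1\le|X|\le n$, there is a set of
\[
\exp\Big(O\big(L\Lambda+L\log^{m^2+1}(2+d/L)\big)\Big)
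\]
queries that meets $V_X(z)$ for every $z\notin X$.
\end{lemma}

The learner is as follows.
\begin{enumerate}
\item Make one arbitrary query, and let $X$ consist of its answer.
\item Ask the queries that Lemma~\ref{lem:hit} provides for $X$.
\item If all answers lie in $X$, output $X$. Otherwise add them to $X$ and return to step 2.
\end{enumerate}
It outputs $H$ after at most $n$ executions of step 2. By Lemma~\ref{lem:exponent}, $\Lambda=O((1+d/L)^\alpha)$. For $\alpha=0$ this gives the quasipolynomial bound. For $\alpha>0$ the logarithmic term is also $O((1+d/L)^\alpha)$, and $L=\Theta(\log n)=O(d)$ in the stated range of $n$. The upper bounds of Theorem~\ref{thm:main} follow.

\subsubsection{Proof of Lemma~\ref{lem:hit}}

We construct a short list of product distributions, depending only on $X$, such that each cell has substantial mass under one of them. For the analysis, fix $z\notin X$. Let $x^0\in X$ be closest to $z$ in Hamming distance, and put $k:=\ham(x^0,z)\ge1$.

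\begin{lemma}[Change of measure]\label{lem:tilt}
Let $P=\bigotimes_iP_i$ and $P'=\bigotimes_iP_i'$ be distributions on $A^d$ with $\supp P_i'\subseteq\supp P_i$. Put $\chi_i^2:=\sum_{p\in\supp P_i}(P'_i(p)-P_i(p))^2/P_i(p)$. Suppose that for some $s\in(0,1]$,
\begin{equation}\label{eq:margin}
\sum_i\E_{P_i'}\big[f_{z_ix_i}-sf_{z_ix_i}^2\big]\ \ge\ \frac{2L}{s}\qquad\text{for all }x\in X.
\end{equation}
Then $P(V_X(z))\ge\frac14\exp(-\sum_i\chi_i^2)$.
\end{lemma}

\begin{proof}
We have $c(q,x)-c(q,z)=\sum_if_{z_ix_i}(q_i)$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. Therefore
\[
P'[c(q,x)\le c(q,z)]\le\prod_i\E_{P_i'}e^{-sf_{z_ix_i}}\le e^{-2L}.
\]
A union bound gives $P'(V_X(z))\ge\frac12$. By Cauchy--Schwarz, $P'(V_X(z))^2\le P(V_X(z))\prod_i(1+\chi_i^2)$.
\end{proof}

Let $U_a^\eps:=(1-\eps)\one_a+\eps\,\mathrm{Unif}(A)$. The \emph{local distributions} are $\bigotimes_iU_{x_i}^{\eps(j)}$ for $x\in X$ and $j\in[d]$, where $\eps(j):=(\frac12e^{-2L/j})^{2/\gamma}$.

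\begin{lemma}[Nearby targets]\label{lem:near}
Some local distribution gives $V_X(z)$ mass $e^{-O(k+L)}$.
\end{lemma}

\begin{proof}
Use $x^0$ and $\eps=\eps(k)$. With probability $(\eps/m)^k=e^{-O(k+L)}$, the query agrees with $z$ on all $k$ coordinates where $x^0$ does not. Condition on this event. The coordinates remain independent, and each differs from $z_i$ with probability at most $\eps$.

Let $x\in X$ differ from $z$ in $k'\ge k$ coordinates. If $q_i\ne z_i$ in $j$ of these, then $c(q,x)-c(q,z)\ge\gamma k'-2j$. So $x$ ties or beats $z$ with conditional probability at most $2^{k'}\eps^{\gamma k'/2}\le e^{-2L}$. A union bound over $X$ finishes the proof.
\end{proof}

For distant targets we sample around a \emph{center} $y\in A^d$, which need not belong to $X$. For each matrix $N\in\{0,\ldots,d\}^{A\times A}$, fix a pair $(W,D)$ that is admissible for $N/L$ and has objective value at most $2\Lambda$. The distributions \emph{attached to $y$} are
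\begin{equation}\label{eq:attached}
\bigotimes_i\Big((1-\delta)W_{y_i}+\delta U_{y_i}^{\gamma/10}\Big).
\end{equation}
Here $(W,D)$ is one of the fixed pairs, and $\delta\in[0,1]$ is either $0$ or $56LD/(\gamma j)$ for some $j\in[d]$. Each center has $d^{O(1)}$ attached distributions.

Centers are updated by \emph{moves}. Let $R:=\lceil8\gamma^{-2}\ln(16m(1+d/L))\rceil$. A move is specified by letters $a,b,p$ and points $x^1,\ldots,x^R\in X$. It overwrites $y$ with the letter $b$ on the set
\begin{equation}\label{eq:move}
S=\Big\{i:\ y_i=a\ \text{ and }\ \Big|\frac1R\sum_{j=1}^Rf_{ax_i^j}(p)\Big|\ge\frac\gamma2\Big\}.
\end{equation}
To measure progress, let $N_F(y):=|\{i:(y_i,z_i)\in F\}|$. Below, $F$ and $F_0$ always denote sets of ordered pairs of distinct letters.

\begin{lemma}[Hit or improve]\label{lem:step}
Let $\ham(y,z)\le k$. At least one of the following holds.
\begin{enumerate}
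\item[(i)] A local distribution, or a distribution attached to $y$, gives $V_X(z)$ mass $e^{-O(L\Lambda)}$.
\item[(ii)] There are a move from $y$ to some $y'$ and a set $F_0$ with $M:=N_{F_0}(y)\ge L$ such that
\[
N_F(y')\le N_F(y)-\frac{M}{2m}\qquad\text{for every }F\supseteq F_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_{ab}:=|\{i:y_i=a,\ z_i=b\}|/L$, and let $(W,D)$ be the pair fixed for $\mu$. For any string $x$, put $B_x:=\sum_i\beta_{y_ix_i}$. All biases are nonnegative, and $B_z\le LD$. Since $f_{z_ix_i}=f_{y_ix_i}-f_{y_iz_i}$, admissibility gives
\begin{equation}\label{eq:moments}
\E_{W_{y_i}}f_{z_ix_i}=\beta_{y_ix_i}-\beta_{y_iz_i},
\qquad
\E_{W_{y_i}}f_{z_ix_i}^2\le2D(\beta_{y_ix_i}+\beta_{y_iz_i}).
\end{equation}
We apply Lemma~\ref{lem:tilt} with $s=1/(6D)$, so the margin required in \eqref{eq:margin} is $12LD$. Put $\eta:=\gamma^2/(128m)$ and $C_1:=28m^2/\eta$.

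\medskip\noindent\emph{Case 1: $\ip{\mu}{v}\le C_1D$.} Then $D=O(\Lambda)$. Let $\delta=56LD/(\gamma k)$. If $\delta>1$, then $k=O(L\Lambda)$, and Lemma~\ref{lem:near} gives (i).

Otherwise let $P$ be the distribution \eqref{eq:attached}, and set
\[
P_i'=(1-\delta)W_{y_i}+\delta U_{z_i}^{\gamma/10}.
\]
By \eqref{eq:moments}, the $W$-terms contribute at least $(1-\delta)(\frac23B_x-\frac43B_z)\ge-2LD$ to \eqref{eq:margin}. Each coordinate with $x_i\ne z_i$ contributes a further
\[
\delta\Big(\frac9{10}\cdot\frac\gamma2-2\cdot\frac\gamma{10}\Big)=\frac{\delta\gamma}4
\]
or more. There are at least $k$ such coordinates, so the total is at least $14LD-2LD$. Finally, $P_i'=P_i$ when $y_i=z_i$, and $\chi_i^2\le20m\delta/\gamma$ otherwise. Thus $\sum_i\chi_i^2=O(\delta k)=O(L\Lambda)$, and (i) holds.

\medskip\noindent\emph{Case 2: $\ip{\mu}{v}>C_1D$.} Expand
\[
L\ip{\mu}{v}=\sum_{a,p}W_a(p)\sum_{i:\,y_i=a}f_{az_i}(p)^2,
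\]
and choose $(a,p)$ with the largest summand. Put
\[
I:=\{i:y_i=a\},\qquad \omega:=W_a(p),\qquad u^x:=(f_{ax_i}(p))_{i\in I},\qquad M:=|\supp u^z|.
\]
Then $\omega M\ge L\ip{\mu}{v}/m^2$, and in particular $M\ge L$.

Let $\bar u$ be the Euclidean projection of $u^z$ onto the convex hull of $\{u^x:x\in X\}$, and let $w:=u^z-\bar u$. Each $w_i$ is a cost minus an average of costs, so $|w_i|\le1$. The projection inequality gives
\begin{equation}\label{eq:separate}
\ip{w}{u^z-u^x}\ge\|w\|^2\qquad\text{for all }x\in X.
\end{equation}

\medskip\noindent\emph{Case 2a: $\|w\|^2\ge\eta M$.} We tilt the query in the separating direction. Set
\[
t:=\frac{14LD}{\omega\|w\|^2}\le\frac{14m^2D}{\eta\ip{\mu}{v}}\le\frac12 .
\]
Take $P_i=W_{y_i}$. Let $P_i'=W_a+t\omega w_i(W_a-\one_p)$ for $i\in I$, and let $P'_i=P_i$ elsewhere. For $i\in I$, the density of $P'_i$ with respect to $P_i$ is $1-t(1-\omega)w_i$ at $p$ and $1+t\omega w_i$ at other letters. It lies in $[\frac12,\frac32]$, and $\chi_i^2\le t^2\omega w_i^2$. Moreover,
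\[
\E_{P'_i}f_{z_ix_i}=(1+t\omega w_i)(\beta_{ax_i}-\beta_{az_i})+t\omega w_i(u_i^z-u_i^x).
\]
By \eqref{eq:moments} and \eqref{eq:separate}, the left side of \eqref{eq:margin} is at least
\[
\Big(\tfrac12B_x-\tfrac32B_z+t\omega\|w\|^2\Big)-\tfrac12(B_x+B_z)=14LD-2B_z\ge12LD.
\]
Also $\sum_i\chi_i^2\le14LDt=O(LD^2/\ip{\mu}{v})=O(L\Lambda)$. So (i) holds.

\medskip\noindent\emph{Case 2b: $\|w\|^2<\eta M$.} At most $16\eta M/\gamma^2=M/(8m)$ coordinates have $|w_i|\ge\gamma/4$. Sample $x^1,\ldots,x^R$ independently from a distribution on $X$ under which $u^x$ has mean $\bar u$. Let $\hat u$ be the average of the $u^{x^j}$. Each $u_i^x$ ranges over an interval of length at most $1$, so Hoeffding's inequality gives
\[
\Pr\big[|\hat u_i-\bar u_i|\ge\gamma/4\big]\le2e^{-R\gamma^2/8}\le\frac{L}{8md}.
\]
Fix a sample for which this event occurs in at most $L/(8m)\le M/(8m)$ coordinates. Nonzero entries of $u^z$ have absolute value at least $\gamma$. The set $S$ in \eqref{eq:move} therefore satisfies
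\[
|S\mathbin{\triangle}\supp u^z|\le\frac M{4m}.
\]

Let $b$ be the most frequent letter of $z$ on $S\cap\supp u^z$. It occurs there at least $3M/(4m)$ times. Make the move that writes $b$ on $S$, and let $F_0:=\{(a,b'):f_{ab'}(p)\ne0\}$. Then $N_{F_0}(y)=M$.

Let $F\supseteq F_0$. Every coordinate of $S\cap\supp u^z$ is counted by $N_F(y)$, and at least $3M/(4m)$ of them are not counted by $N_F(y')$. Only coordinates of $S\setminus\supp u^z$ can be newly counted, and there are at most $M/(4m)$ of those. This proves (ii).
\end{proof}

A move can increase some error counts while decreasing others. The next claim shows that few moves are needed nevertheless.

\begin{claim}\label{clm:terminate}
Starting at $y=x^0$, alternative (ii) can be applied only $J=O(\log^{m^2}(2+d/L))$ times in succession. The condition $\ham(y,z)\le k$ holds throughout.
\end{claim}

\begin{proof}
Taking $F$ to consist of all pairs of distinct letters shows that $\ham(y,z)$ decreases.

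For $1\le j\le m(m-1)$, let $\Sigma_j(y):=\min_{|F|=j}N_F(y)$. Consider one application of (ii). Sort the pairs by increasing count at $y$, and let $j_0$ be the last position occupied by a member of $F_0$. For $j\ge j_0$, the first $j$ pairs contain $F_0$, so
\[
\Sigma_j(y')\le\Sigma_j(y)-M/(2m).
\]
Each of the first $j_0$ pairs has count at most $M$, so $L+\Sigma_{j_0}(y)\le2m^2M$. Hence $L+\Sigma_{j_0}$ loses at least a $1/(4m^3)$ fraction of its value.

It follows that the integer $\lfloor4m^3\ln(1+\Sigma_j/L)\rfloor$ strictly decreases for $j=j_0$ and does not increase for $j>j_0$. The vector of these integers, read from the largest $j$ down, decreases lexicographically. It has at most $(1+4m^3\ln(1+d/L))^{m^2}$ possible values.
\end{proof}

Now list all local distributions, together with the distributions attached to every center reachable from $X$ in at most $J$ moves. This list does not depend on $z$. Its length is at most
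\[
d^{O(1)}\,n\,(1+m^3n^R)^J=\exp\big(O(L\log^{m^2+1}(2+d/L))\big).
\]
By Lemma~\ref{lem:step} and Claim~\ref{clm:terminate}, every cell has mass $e^{-O(L\Lambda)}$ under some member of the list. Let $\rho$ be the resulting lower bound on each cell's mass under the uniform mixture of the list. There are fewer than $m^d$ cells, so $\lceil d\ln m/\rho\rceil$ independent samples from the mixture meet all of them with positive probability. This proves Lemma~\ref{lem:hit}. \qed

\subsection{Lower Bound}\label{sec:lower}

We now construct a set of blocking points that forces every query to behave like an admissible channel.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For all sufficiently large $d$ and all $d^4\le n\le m^d$, we have $\log Q_A(n,d)=\Omega(d^\alpha\log^{1-\alpha}n)$.
\end{theorem}

The blocking points come from the following lemma, proved in Appendix~\ref{sec:blockers}. It gives a small family of subset sums that detects whenever a vector's second moment is large compared with its sum.

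\begin{lemma}[Blocking sets]\label{lem:block}
Let $\ell\ge2$ be an integer, let $|I|\le d$, and let $\mathcal F\subset[-1,1]^I$ contain at most $m^d$ vectors. There is a family $\mathcal J$ of $O(2^\ell d^3\log d)$ subsets of $I$, including $\emptyset$ and $I$, with the following property. If $f\in\mathcal F$ and $g\ge0$ satisfy $\sum_{i\in J}f_i\ge-\ell g$ for all $J\in\mathcal J$, then
\[
\sum_{i\in I}f_i\ \ge\ \frac1{256h}\sum_{i\in I}f_i^2-2\ell h,\qquad\text{where }h:=g+1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
\ell:=\lfloor\tfrac1{10}\log_2n\rfloor,\qquad d_0:=\lfloor d/m\rfloor,\qquad T:=\frac{d_0}{2m^2\ell}.
\]
Choose disjoint blocks $I_a\subseteq[d]$ of size $d_0$, one for each letter. Fix a string $y$ that equals $a$ on $I_a$.

For each $a\ne b$, apply Lemma~\ref{lem:block} to the vectors $(f_{ab}(q_i))_{i\in I_a}$, $q\in A^d$. For every set $J$ obtained, put into $X$ the string formed from $y$ by writing $b$ on $J$. Then $y\in X$, and $|X|=O(n^{0.85}\log d)<n$ for large $d$.

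Fix any $\mu\in[0,T]^{A\times A}$. Obtain a random target $z$ from $y$ by changing each coordinate of $I_a$, independently, to each $b\ne a$ with probability $\ell\mu_{ab}/d_0\le1/(2m^2)$.

\begin{claim}\label{clm:hidden}
There is a constant $C$, depending only on $A$, such that every query $q$ satisfies
\[
\Pr_z\Big[c(q,z)\le\min_{x\in X}c(q,x)\Big]\le\zeta:=\exp\Big(-\frac\ell2\Big(\frac{\lambda(\mu)}C-1\Big)\Big).
\]
\end{claim}

Assume the claim for now, and consider a learner that makes at most $Q$ queries. Break ties within $X$ by a fixed order, and break ties between $X$ and $z$ in favor of $X$. The run on $X$ is independent of $z$. With the same random coins, the run on $X\cup\{z\}$ differs from it with probability at most $Q\zeta$. Applying the claim to each $q\in X$ also gives $\Pr[z\in X]\le n\zeta$. So the learner errs on $X\cup\{z\}$ with probability at least $\frac23-(Q+n)\zeta$. Hence $(Q+n)\zeta\ge\frac13$.

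We also have $Q\ge n/3$. Indeed, fix an $n$-point set with a tie-breaking order, and delete a uniformly random point. The deletion affects the run with probability at most $Q/n$, although it changes the correct output.

Combining the two bounds gives $Q\ge\max\{n/3,\ 1/(12\zeta)\}$, and so $\log Q=\Omega(\ell\lambda(\mu))$. Take the supremum over $\mu$ and apply Lemma~\ref{lem:exponent}, with $T=\Theta(d/\log n)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:hidden}]
Let $W_a$ be the empirical distribution of the letters of $q$ on $I_a$, with biases $\beta$ and second moments $v$. Define $g\ge0$ by
\[
\ell g=c(q,y)-\min_{x\in X}c(q,x),
\]
and put $h=g+1$. For $a\ne b$, the blocking set $J=I_a$ and the conclusion of Lemma~\ref{lem:block} give, respectively,
\begin{equation}\label{eq:forced}
\beta_{ab}\ge-\frac g{2m^2T},\qquad\quad \beta_{ab}\ge\frac{v_{ab}}{256h}-\frac h{m^2T}.
\end{equation}
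Put $E:=g+\ip{\mu}{\beta}$. The first inequality shows that $E\ge g/2$. Thus $h\le2(E+1)$, and clearly $\ip{\mu}{\beta}\le E$.

The variable $c(q,z)-c(q,y)$ is a sum of independent terms, each within $1$ of its mean. It has mean $\ell\ip{\mu}{\beta}$ and variance at most $\ell\ip{\mu}{v}$. The event in the claim requires it to fall at least $\ell E$ below its mean. By Bernstein's inequality, this has probability at most
\begin{equation}\label{eq:bernstein}
\exp\Big(-\frac\ell2\cdot\frac{E^2}{\ip{\mu}{v}+E+1}\Big).
\end{equation}

It remains to turn $W$ into an admissible channel. Set
\[
\delta:=\frac{2h}{\gamma m^2T},\qquad W_a':=\frac{W_a+\delta\one_a}{1+\delta},\qquad D:=\frac{512(E+1)}\gamma\ge256h .
\]
For $a\ne b$, the second inequality in \eqref{eq:forced} yields
\[
(1+\delta)\Big(\beta'_{ab}-\frac{v'_{ab}}D\Big)\ge-\frac h{m^2T}+\frac{\delta\gamma}2=0 .
\]
Also $\ip{\mu}{\beta'}\le E+\delta m^2T=E+2h/\gamma\le D$. So $(W',D)$ is admissible for $\mu$.

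Since $v'_{ab}\ge v_{ab}/(1+\delta)\ge v_{ab}-\delta$, we have
\[
D+\ip{\mu}{v'}\ge D+\ip{\mu}{v}-2h/\gamma\ge\ip{\mu}{v}+E+1.
\]
Therefore
\[
\lambda(\mu)\le\frac{D^2}{\ip{\mu}{v}+E+1}\le C\Big(\frac{E^2}{\ip{\mu}{v}+E+1}+1\Big),\qquad C:=2(512/\gamma)^2 .
\]
Substituting into \eqref{eq:bernstein} proves the claim, and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Alphabets of Intermediate Complexity}\label{sec:hierarchy}

We prove Theorem~\ref{thm:hierarchy} by solving the single-letter game for explicit alphabets.

The space $A_r$ is the union of the clusters $C_j=\{j\}\times\mathbb Z_3$ for $0\le j\le r$. Its distances are as follows.
\begin{itemize}
\item Distinct points of $C_0$ are at distance $9$. For $j\ge1$, distinct points of $C_j$ are at distance $10$.
\item The points $(j,u)$ and $(j+1,u')$ are at distance $5+((u'-u)\bmod3)$.
\item Points in distinct, nonconsecutive clusters are at distance $6$.
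\end{itemize}
All nonzero distances lie in $[5,10]$, so this is a metric. The average distance from a point $p$ to $C_j$ is $6$, unless $j\ge1$ and $p\in C_j$, in which case it is $20/3$.

In $K_{2,3}$, call the sides $C_0$ and $C_1$, with $|C_0|=2$. The average distance from $p$ to $C_j$ is $1$, unless $j=1$ and $p\in C_1$, in which case it is $4/3$.

After rescaling, each of these alphabets therefore has constants $\bar c,\tau>0$ such that
\begin{equation}\label{eq:average}
\frac1{|C_j|}\sum_{b\in C_j}c(p,b)=
\begin{cases}\bar c+\tau&\text{if }j\ge1\text{ and }p\in C_j,\\ \bar c&\text{otherwise.}\end{cases}
\end{equation}
Let $\nu_j$ be the uniform distribution on $C_j$. By symmetry of $c$, the distribution $\nu_0$ is an equilibrium.

\subsection{Lower Bounds on the Exponent}

We treat both constructions together, setting $r=1$ for $K_{2,3}$. Let $T\ge1$ and $\rho:=T^{-1/(2r)}$, and fix $a\in C_r$. Put $\mu_{ab}=T\rho^{r-j}$ for $b\in C_j$ and $1\le j\le r$. All other entries of $\mu$ are zero.

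Let $(W,D)$ be admissible for $\mu$. Write $\omega_j:=W_a(C_j)$, and let $\xi\ge0$ be the average of $\beta_{ab}$ over $b\in C_0$. By \eqref{eq:average}, its average over $C_j$ is $\xi+\tau\omega_j$ for $j\ge1$. Hence
\begin{equation}\label{eq:exD}
D\ge\ip{\mu}{\beta}\ge3T\xi+3\tau\sum_{j=1}^rT\rho^{r-j}\omega_j .
\end{equation}
This forces $D=\Omega(\sqrt T)$. If $\omega_0<\frac12$, that follows from the last sum, since $T\rho^r=\sqrt T$. If $\omega_0\ge\frac12$, then
\[
3D\xi\ge\sum_{b\in C_0}v_{ab}\ge\sum_{b\in C_0}W_a(b)f_{ab}(b)^2\ge\gamma^2/2,
\]
and \eqref{eq:exD} gives $D^2\ge\gamma^2T/2$.

In $K_{2,3}$, the function $f_{ab}$ vanishes on $C_0$ for all $b\in C_1$. So $\ip{\mu}{v}=O(T\omega_1)=O(D)$, and $\lambda(\mu)=\Omega(\sqrt T)$. Together with Lemma~\ref{lem:exponent}, this shows that $\alpha(K_{2,3})=\frac12$.

In $A_r$, every $p\in C_i$ satisfies
\[
\sum_b\mu_{ab}f_{ab}(p)^2\le mT\rho^{r-i-1}.
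\]
This is trivial for $i\ge r-1$. For $i\le r-2$, it holds because $f_{ab}(p)=0$ whenever $b\in C_j$ with $j\ge i+2$. Averaging over $p\sim W_a$ and using \eqref{eq:exD}, we obtain
\[
\ip{\mu}{v}\le\frac m\rho\Big(\sqrt T+\sum_{i=1}^rT\rho^{r-i}\omega_i\Big)=O(D/\rho).
\]
So the objective is $\Omega(\rho D)$, and $\lambda(\mu)=\Omega(T^{1/2-1/(2r)})$.

\subsection{The Matching Upper Bound for $A_r$}

Let $\mu\in[0,T]^{A\times A}$ be arbitrary, and let $t$ be its largest off-diagonal entry. If $t\le1$, then the channel $W_a=\one_a$ gives $\lambda(\mu)=O(1)$. So assume $t>1$. Let $a$ index a row containing this entry. Define $l$ by $a\in C_l$, except that we put $l=1$ if $a\in C_0$.

Say that $C_i$ \emph{sees} $b$ if $f_{ab}$ is nonzero somewhere on $C_i$. For $i\le l-2$, the cluster $C_i$ sees every $b\in C_{i+1}$, because the distance to $a$ is constant on $C_i$ and the distance to $b$ is not.

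The cluster $C_{l-1}$ sees every $b\ne a$. This is clear if it contains $a$ or $b$. Otherwise, the distance from $(l-1,u)$ to $a=(l,u')$ is $5+((u'-u)\bmod3)$. As a function of $u$, the distance to $b$ is a different shift of this function, a reflection of it, or a constant. None of these equals it.

Put $t_0:=\sqrt t$ and $t_l:=t$. For $0<i<l$, put $t_i:=\max\{\sqrt t,\ \max_{b\in C_i}\mu_{ab}\}$. The $l\le r$ ratios $t_{i+1}/t_i$ multiply to $\sqrt t$, so some $i<l$ satisfies
\[
t_{i+1}/t_i\ge t^{1/(2r)}>1.
\]
In particular $t_{i+1}>\sqrt t$, so $t_{i+1}=\mu_{ab}$ for a letter $b$ seen by $C_i$.

Define a channel by
\[
W_a\ \propto\ \nu_0+\frac{\sqrt t}{t_i}\,\nu_i+\frac1{\sqrt t}\,\one_a,
\qquad
W_{a'}\ \propto\ \nu_0+\frac1{\sqrt t}\,\one_{a'}\quad(a'\ne a).
\]
The normalizing constants lie in $[1,3]$. By \eqref{eq:average}, $\E_{\nu_i}f_{ab'}$ equals $\tau$ if $i\ge1$ and $b'\in C_i$, and it is zero otherwise. So all off-diagonal biases are at least $\gamma/(3\sqrt t)$, and $\ip{\mu}{\beta}=O(\sqrt t)$. Some $D=O(\sqrt t)$ is therefore admissible. The letter $b$ alone gives $\ip{\mu}{v}=\Omega(\sqrt t\,t_{i+1}/t_i)$. Thus
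\[
\lambda(\mu)=O\big(t^{1/2-1/(2r)}\big)=O\big(T^{1/2-1/(2r)}\big).
\]
This completes the proof of Theorem~\ref{thm:hierarchy}. \qed

\section{Polynomial-Time Learning from a Separating Equilibrium}\label{sec:poly}

We now prove Theorem~\ref{thm:poly}. A separating equilibrium detects all types of errors at once, so a single update of the center suffices.

Let $\nu$ be a separating equilibrium. Put
\[
\sigma:=\min_{a\ne b}\E_\nu f_{ab}^2>0,\qquad R:=\lceil192/(\gamma^2\sigma)\rceil,\qquad L:=\ln(2nd).
\]
The \emph{consensus} of $x^1,\ldots,x^R$ is the string $y$ in which $y_i$ minimizes the $L^2(\nu)$-distance from $c(\cdot,y_i)$ to $\frac1R\sum_jc(\cdot,x_i^j)$, with ties broken in a fixed way. The consensus of $R$ copies of $x$ is $x$.

After one arbitrary query, the learner keeps the set $X$ of answers received and repeats the following.
\begin{enumerate}
\item With probability $\frac12$, query a sample from a uniformly chosen local distribution.
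\item Otherwise, choose $x^1,\ldots,x^R\in X$ and $j\in[d]$ independently and uniformly. Let $y$ be the consensus and $\delta=\min\{1,\frac4\gamma\sqrt{L/j}\}$. Query a sample from $\bigotimes_i((1-\delta)\nu+\delta\one_{y_i})$.
\end{enumerate}

\begin{lemma}\label{lem:poly}
For every $z\notin X$, one repetition queries a point of $V_X(z)$ with probability $e^{-O(L)}$.
\end{lemma}

\begin{proof}
Each outcome of the choices that precede the sampling has probability $e^{-O(L)}$. So it suffices to find one good outcome. Let $x^0$ and $k$ be as in Section~\ref{sec:upper}, and put $\delta=\frac4\gamma\sqrt{L/k}$. If $\delta>1/R$, then $k=O(L)$ and Lemma~\ref{lem:near} applies. Assume that $\delta\le1/R$.

For $x\in X$, let $\psi_x:=(f_{z_ix_i})_{i\le d}$, a vector in the Hilbert space $L^2(\nu)^d$. Note that $\|\psi_x\|^2\le\ham(x,z)$. Choose a distribution $\pi$ on $X$ that minimizes
\[
\|\E_\pi\psi_x\|^2+\frac2R\,\E_\pi\ham(x,z).
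\]
Put $w:=\E_\pi\psi_x$ and $G:=\|w\|^2+\frac1R\E_\pi\ham(x,z)$. Comparison with the point mass at $x^0$ gives $\|w\|^2\le3k$. First-order optimality gives
\begin{equation}\label{eq:opt}
\ip{w}{\psi_x}+\frac1R\ham(x,z)\ge G\qquad\text{for all }x\in X.
\end{equation}

Each function $w_i$ is bounded by $1$ in absolute value. It has mean zero under $\nu$, because $\nu$ is an equilibrium. So for any center $y$ and $t\in[0,1]$, both of
\[
P_i=(1-\delta)\nu+\delta\one_{y_i},\qquad P_i'=(1-\delta)(1+tw_i)\nu+\delta\one_{y_i}
\]
are probability distributions, and $\sum_i\chi_i^2\le t^2\|w\|^2$.

Take $s=\gamma\delta/2$ in Lemma~\ref{lem:tilt}. The required margin is then $2L/s=\gamma\delta k/4$. We have $c(y,x)-c(y,z)\ge\gamma\ham(x,z)-2\ham(y,z)$, and the second moments in \eqref{eq:margin} sum to at most $\ham(x,z)$. Hence the left side of \eqref{eq:margin} is at least
\begin{equation}\label{eq:polymargin}
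(1-\delta)t\ip{w}{\psi_x}+\frac{\gamma\delta}2\ham(x,z)-2\delta\ham(y,z).
\end{equation}

Suppose first that $G\ge6k/(\gamma R)$. Take $y=x^0$ and $t=\gamma\delta R/(2(1-\delta))\le1$. By \eqref{eq:opt}, the quantity \eqref{eq:polymargin} is at least $\gamma\delta RG/2-2\delta k\ge\delta k$. Also $t^2\|w\|^2=O(\delta^2k)=O(L)$. Lemma~\ref{lem:tilt} gives the desired bound.

Suppose now that $G<6k/(\gamma R)$. For independent $x^1,\ldots,x^R\sim\pi$, the average $\hat w=\frac1R\sum_j\psi_{x^j}$ satisfies
\[
\E\|\hat w\|^2\le\|w\|^2+\frac1R\E_\pi\|\psi_x\|^2\le G.
\]
Fix a sample with $\|\hat w\|^2\le G$, and let $y$ be its consensus. If $y_i\ne z_i$, then $\|\hat w_i\|^2\ge\sigma/4$ by the triangle inequality. So $\ham(y,z)\le4G/\sigma\le\gamma k/8$. With $t=0$, the quantity \eqref{eq:polymargin} is at least $\gamma\delta k/4$, and Lemma~\ref{lem:tilt} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
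While $X\ne H$, each repetition finds a new point with probability $(nd)^{-O(1)}$. By Markov's inequality, $(nd)^{O(1)}$ repetitions recover $H$ with probability at least $9/10$. Each repetition takes polynomial time, since rounding the sampling probabilities to polynomially many bits has a negligible effect. Theorem~\ref{thm:lower} with $n=d^4$ then forces $\alpha=0$.
\end{proof}

\paragraph{The remaining entries of Table~\ref{tab:examples}.} On a vertex-transitive graph, the uniform distribution is a separating equilibrium. On a path, so is the uniform distribution on the two endpoints.

In a tree, let $a$ be a vertex with three distinct neighbors. Every vertex is strictly closer to $a$ than it is, on average, to those three neighbors. So there is no equilibrium. Similarly, for $p>1$, strict convexity gives $|q-1|^p<\frac12(|q|^p+|q-2|^p)$ for every $q$. So the $\ell_p$-grid with $k\ge2$ has no equilibrium either.

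\begin{thebibliography}{HKMR16}

\bibitem[Ber97]{Ber97} B. Berger. The fourth moment method. \emph{SIAM Journal on Computing}, 26, 1997.

\bibitem[BRS26]{BRS26} H. Black, S. Roy, and D. Soriano. Quasipolynomial set reconstruction from nearest-neighbor queries. arXiv:2612.13902, 2026.

\bibitem[BS26]{BS26} H. Black and G. So. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352, 2026.

\bibitem[Gow10]{Gow10} W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bulletin of the London Mathematical Society}, 42, 2010.

\bibitem[HKMR16]{HKMR16} S. Har-Peled, N. Kumar, D. M. Mount, and B. Raichel. Space exploration via proximity search. \emph{Discrete \& Computational Geometry}, 56, 2016.

\bibitem[JP19]{JP19} Z. Jiang and N. Polyanskii. On the metric dimension of Cartesian powers of a graph. \emph{Journal of Combinatorial Theory, Series A}, 165, 2019.

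\bibitem[Pis81]{Pis81} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem[PW24]{PW24} M. Prabhu and D. Woodruff. Learning multiple secrets in Mastermind. In \emph{ICML}, 2024. arXiv:2409.06453.

\bibitem[Ste23]{Ste23} S. Steinerberger. Curvature on graphs via equilibrium measures. \emph{Journal of Graph Theory}, 103, 2023. arXiv:2202.01658.

\bibitem[Tar51]{Tar51} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem[vdDM96]{vdDM96} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84, 1996.

\end{thebibliography}

\appendix

\section{Constructing the Blocking Sets}\label{sec:blockers}

We prove Lemma~\ref{lem:block}. Write $u^-=\max\{-u,0\}$ and $u^+=\max\{u,0\}$.

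\begin{proof}
Consider the rates $\rho=2^{-j}/\ell$ for integers $0\le j\le\log_2d$. A \emph{bucketing} at rate $\rho$ independently assigns each index of $I$ to at most one of $\ell$ buckets, choosing each bucket with probability $\rho$. For $f\in\mathcal F$, let
\[
G(f):=\sum_{\text{buckets }B}\Big(\sum_{i\in B}f_i\Big)^-\in[0,d].
\]
The union $J$ of the buckets with negative sum satisfies $\sum_{i\in J}f_i=-G(f)$.

Draw $\lceil d^3\ln m\rceil$ independent bucketings at rate $\rho$. By Hoeffding's inequality, the sample average of $G(f)$ is below $\E G(f)-1$ with probability at most $m^{-2d}$. So we can fix a sample for which this happens for no $f\in\mathcal F$. Do this for every rate. Let $\mathcal J$ consist of $\emptyset$, $I$, and all unions of buckets within a single chosen bucketing. Then $|\mathcal J|=O(2^\ell d^3\log d)$.

Let $f$ and $g$ satisfy the hypothesis, and write $F_1=\sum_if_i$ and $F_2=\sum_if_i^2$. If $F_2\le128\ell h^2$, then the conclusion follows from $F_1\ge-\ell g$. Otherwise, since $F_2\le d$, one of our rates satisfies
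\[
128h^2<\rho F_2\le256h^2 .
\]
Let $Y$ be the sum of $f$ over one random bucket at this rate. By the choice of the sample, $\ell g\ge\E G(f)-1=\ell\,\E Y^--1$. Hence $\E Y^-\le h$.

The centered variable $Z=Y-\rho F_1$ has variance $\theta^2=\rho(1-\rho)F_2\ge64h^2$. It is a sum of independent centered terms of absolute value at most $1$, so
\[
\E Z^4\le3\theta^4+\theta^2\le4\theta^4.
\]
H\"older's inequality gives $\E|Z|\ge\theta^3/(\E Z^4)^{1/2}\ge\theta/2$. As $Z$ has mean zero, $\E Z^-\ge\theta/4\ge2h$.

Finally, $Y^-\ge Z^--(\rho F_1)^+$. Taking expectations gives $\rho F_1\ge h$, and therefore $F_1\ge h/\rho\ge F_2/(256h)$.
\end{proof}

\end{document}
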